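\documentclass[11pt, onecolumn]{article}
\usepackage[height=22cm,width=17.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pbb}{\mathbb{P}}

\begin{document}
\title{On the Identifiability of Finite Mixtures of\\ Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of $K$ product measures is identifiable once $2K-1$ variables separate its components. We ask whether such a threshold survives when the components are determinantal point processes (DPPs) with real symmetric kernels. In general it does not. Elliptic functions give two DPPs whose kernels differ in arbitrarily large rank and whose mixture is a single DPP. For real-analytic kernels on a connected open subset of $\R^d$, we prove that the only obstruction comes from integrable kernels, a class which contains the finite-rank kernels and the sine, Airy and Bessel kernels. If no true kernel is integrable and any two differ in rank at least $2K-1$, the mixture is identifiable. On a finite ground set the threshold is $4K-3$, with rank measured up to sign changes. There we impose two explicit rank conditions on each true kernel: it is $(2K-1)$-connected, and it has a free set of size $10^4K^3$, which requires $\Omega(K^6)$ variables. Both thresholds are tight and both follow from sharper criteria of Kruskal type. The competing mixture may consist of any $K$ or fewer DPPs with real symmetric kernels.
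\end{abstract}

\section{Introduction}

A population made of $K$ unlabeled groups is described by a law
\[
\pbb_\theta=\sum_{k=1}^K w_k\pbb_k ,
\]
where $\pbb_k$ is the law of group $k$ and $w_k$ is its proportion. The groups can be estimated only if $\pbb_\theta$ determines them, that is, only if the model is identifiable.

This question is well understood when every $\pbb_k$ is a product measure. Allman, Matias and Rhodes \cite{amr} derived generic identifiability from Kruskal's theorem \cite{kruskal}. Tahmasebi, Motahari and Maddah-Ali \cite{tmm} took the worst-case view. They showed that $2K-1$ strongly separable variables suffice, whatever the other variables do, and that $2K-2$ do not. The same number governs binomial mixtures \cite{teicher} and grouped samples \cite{vs}. Lovitz and Petrov \cite{lp} proved a more general criterion, with one inequality for each subset of the components.

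Less is known when the variables are dependent within a group. For sparse graphical models one can condition on a few variables and return to the product case \cite{ahhk,gmrs}. For Ising mixtures, conditions for local identifiability are given in \cite{mcd}. In this paper the components are determinantal point processes \cite{soshnikov}, the standard model of negative dependence in machine learning \cite{kt} and a widely used one in spatial statistics \cite{lmr}. Conditioning on a few variables does not make a dense DPP a product measure. The identifiability of a single DPP is understood \cite{kt,bmru}, but we know of no published worst-case criterion for mixtures.

Our starting point is the characteristic polynomial $\sum_k w_k\prod_\ell(x_\ell-f_{k\ell})$ of a Bernoulli mixture, introduced in \cite{tmm}. It can be written as
\[
\sum_{k=1}^K w_k\det(X-A_k),\qquad X=\diag(x_1,\ldots,x_L),
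\]
with diagonal matrices $A_k$. With symmetric $A_k$, the same expression encodes a mixture of DPPs. The number of variables that separate two product measures is the rank of $A_k-A_l$. This suggests that DPP mixtures should be identifiable once these ranks are large enough in terms of $K$.

We show that this is false, already for $K=2$. We then show that it becomes true, with a tight threshold, once certain structured kernels are excluded. For analytic kernels on a connected domain, the excluded kernels are the integrable ones, and the threshold is again $2K-1$. On a finite ground set we exclude kernels that have a cut of low rank or lack a large free set, and the threshold is $4K-3$. These conditions concern the true kernels one at a time. No genericity is assumed about their relative position.

The difficulty is that the data contain only principal minors, so the characteristic polynomial is known only for diagonal $X$. We construct derivations of the field $\R(x_1,\ldots,x_L)$ that, on a block of variables, change one off-diagonal entry of the resolvents $(X-A_k)^{-1}$ at a time. They turn an identity between principal minors into an identity between all minors of a smaller block. A bound of Bastianelli and Picoco \cite{bp} for Grassmannians then applies. The choice of the block uses an algebraic form of the pinning argument of \cite{montanari,rt}. The final counting step is taken from \cite{lp}, and the examples for tightness use the binomial weights of \cite{tmm}.

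Section \ref{sec:problem} gives the definitions and Section \ref{sec:main} states the results. Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3} prove the three theorems. The lemmas are proved in the appendices.

\textbf{Notation.} We write $[L]=\{1,\ldots,L\}$. The submatrix of $A$ with rows $S$ and columns $T$ is $A[S,T]$, and $A[S]=A[S,S]$. An empty determinant equals $1$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. The standard basis vectors are $\mathbf e_t$. We put $\partial_t=\partial/\partial x_t$ and $\partial_T=\prod_{t\in T}\partial_t$.

\section{Problem Statement}\label{sec:problem}

A \emph{kernel} on $L$ variables is a real symmetric $L\times L$ matrix $A$ with eigenvalues in $[0,1]$. It defines the law $\pbb_A$ of a random set $\mathbf Y\subseteq[L]$ by $\pbb_A(T\subseteq\mathbf Y)=\det A[T]$. A mixture model has parameters $\theta=(A_{1:K};\mathbf w)$, with positive weights summing to one, and law $\pbb_\theta=\sum_kw_k\pbb_{A_k}$.

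\begin{definition}\label{def:id}
The model $\theta$ is identifiable if every model $\theta'=(A'_{1:K'};\mathbf w')$ with $K'\le K$ and $\pbb_{\theta'}=\pbb_\theta$ has $K'=K$ and, after relabeling, $w'_k=w_k$ and $\pbb_{A'_k}=\pbb_{A_k}$ for all $k$.
\end{definition}

For a sign matrix $D$, the kernels $A$ and $DAD$ define the same law. Separation must therefore be measured up to signs.

\begin{definition}
For $I\subseteq[K]$, the separation rank $\rho(I)$ is the minimum, over sign matrices $(D_k)_{k\in I}$, of the codimension of the subspace on which all the matrices $D_kA_kD_k$, $k\in I$, agree.
\end{definition}

Thus $\rho(\{k,l\})=\min_D\rank(A_k-DA_lD)$, and $\rho$ is nondecreasing in $I$. The next two definitions concern a single real symmetric matrix $A$.

\begin{definition}
$A$ is $q$-connected if $\rank A[Z,Z^c]\ge\min(|Z|,|Z^c|,q)$ for every $Z\subseteq[L]$.
\end{definition}

\begin{definition}
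A set $B\subseteq[L]$ is free for $A$ if there is a real diagonal matrix $X$ such that $G=(X-A)^{-1}$ exists and the vectors $(G_{at}G_{ct})_{t\in[L]}$, for $a\le c$ in $B$, are linearly independent.
\end{definition}

\begin{remark}\label{rem:free}
We have $\partial_tG_{ac}=-G_{at}G_{ct}$. By the Jacobian criterion, $B$ is free if and only if the entries $G_{ac}$, $a\le c$ in $B$, are algebraically independent functions of $x_1,\ldots,x_L$. Also
\begin{equation}\label{eq:schur}
G[B]^{-1}=X[B]-\Big(A[B]+A[B,B^c]\,\big((X-A)[B^c]\big)^{-1}A[B^c,B]\Big).
\end{equation}
So $B$ is free if and only if the entries above the diagonal of the matrix in large parentheses are algebraically independent. In statistical terms, external fields acting outside $B$ can move the interactions inside $B$ independently.
\end{remark}

The following lemma gives a test for freeness, and shows that its failure is a strong constraint.

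\begin{lemma}\label{lem:free}
Let $A$ be real symmetric and let $b\ge2$.
\begin{enumerate}[(i)]
\item If the vectors $(A_{at}A_{ct})_{t\notin B}$, for $a<c$ in $B$, are linearly independent, then $B$ is free.
\item Suppose that $A$ has no free set of size $b$, and that all its minors of order less than $b$ with disjoint row and column sets are nonzero. Then there are matrices $R,R'$ of ranks less than $b$ and $b^2/2$ such that $A_{it}=R'_{it}/R_{it}$, except in at most $b^2/2$ rows and in at most $2b$ positions of every other row.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:free}. \end{proof}

We also consider DPPs on a connected open set $\Omega\subseteq\R^d$. Here a kernel is a real symmetric function $A(u,v)$ representing a locally trace class operator with spectrum in $[0,1]$. The process has correlation functions $\det[A(u_i,u_j)]$, and they determine its law \cite{soshnikov}. Definition \ref{def:id} is unchanged.

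\begin{definition}
For real-analytic kernels on $\Omega$, the separation rank $\rho(I)$ is the dimension, possibly infinite, of the span of the functions $A_k(\cdot,v)-A_l(\cdot,v)$, where $k,l\in I$ and $v\in\Omega$. An analytic kernel $A$ is integrable if
\[
(z(u)-z(v))^pA(u,v)=\sum_{j=1}^N f_j(u)g_j(v)
\]
for some integers $p,N\ge0$ and meromorphic functions $z,f_j,g_j$, with $z$ nonconstant. Meromorphic means a quotient of complex-valued real-analytic functions on $\Omega$.
\end{definition}

The case $d=1$, $z(u)=u$, $p=1$ is the class of Its, Izergin, Korepin and Slavnov \cite{iiks}. The case $p=0$ gives the kernels of finite rank.

\section{Main Results}\label{sec:main}

We begin with finite ground sets.

\begin{theorem}\label{thm:finite}
(Tight criterion on a finite ground set) Let $K\ge2$. Suppose that, after the kernels $A_1,\ldots,A_K$ are restricted to some set $V\subseteq[L]$,
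\begin{enumerate}[(a)]
\item each kernel is $(2K-1)$-connected,
\item each kernel has a free set of size $10^4K^3$, and
\item $\rho(I)\ge4|I|-3$ for every $I\subseteq[K]$ with $|I|\ge2$.
\end{enumerate}
Then $(A_{1:K};\mathbf w)$ is identifiable for all positive weights. Conversely, for every $K\ge2$ there is a non-identifiable model that satisfies (a), (b) and (c) with $V=[L]$, except that $\rho([K])=4K-4$. In this model every pair has separation rank $4K-4$.
\end{theorem}

\begin{remark}
Condition (c) holds if every pair has separation rank at least $4K-3$. So under (a) and (b), $4K-3$ is the exact pairwise threshold. As in \cite{tmm}, the variables outside $V$ are arbitrary. The competing kernels need not satisfy (a), (b) or (c).
\end{remark}

\begin{remark}
A free set of size $b$ needs at least $b(b+1)/2$ variables, so the theorem concerns large ground sets. We have not optimized the size in (b). Diagonal kernels do not satisfy (a), so the theorem complements \cite{tmm,lp} and does not contain them.
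\end{remark}

For analytic kernels, (a) and (b) are replaced by one qualitative condition.

\begin{theorem}\label{thm:analytic}
(Tight criterion for analytic kernels) Let $A_1,\ldots,A_K$ be real-analytic kernels on a connected open set $\Omega\subseteq\R^d$, none of them integrable. If $\rho(I)\ge2|I|-1$ for every $I\subseteq[K]$ with $|I|\ge2$, then $(A_{1:K};\mathbf w)$ is identifiable for all positive weights. The competing kernels need not be analytic or continuous. Conversely, for bounded $\Omega$ and every $K\ge2$ there is a non-identifiable model with analytic non-integrable kernels and $\rho(I)=2K-2$ whenever $|I|\ge2$.
\end{theorem}

\begin{remark}\label{rem:gauss}
Adding an analytic kernel of finite rank does not affect integrability. The Gaussian kernel $e^{-|u-v|^2}$ is not integrable. Otherwise the functions $v\mapsto e^{2\langle u-u_0,v\rangle}$, for a fixed $u_0$ and all $u$ in an open set, would lie in one finitely generated field. But they are algebraically independent when the vectors $u-u_0$ are linearly independent over $\mathbb Q$.
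\end{remark}

The last theorem shows that no amount of rank separation is enough by itself.

\begin{theorem}\label{thm:elliptic}
(No threshold for unrestricted kernels) For every $m\ge1$ there are kernels $A_1,A_2,A_3$ and $w\in(0,1)$ with
\[
w\,\pbb_{A_1}+(1-w)\,\pbb_{A_3}=\pbb_{A_2},\qquad \rho(\{1,3\})\ge m.
\]
They can be taken to be $m$-connected kernels on $2m$ variables, or analytic kernels of finite rank on an interval.
\end{theorem}

\begin{remark}
Hence (b) cannot be dropped from Theorem \ref{thm:finite}, nor non-integrability from Theorem \ref{thm:analytic}. Taking direct sums of the three finite kernels with a common kernel that has a large free set shows that (a) cannot be dropped either.
\end{remark}

\section{Proof of Theorem 1}\label{sec:p1}

The characteristic polynomial of the model is
\[
\sum_kw_k\det(X-A_k)=\sum_{T\subseteq[L]}(-1)^{|T|}\,\pbb_\theta(T\subseteq\mathbf Y)\prod_{\ell\notin T}x_\ell .
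\]
Two models have the same law if and only if they have the same characteristic polynomial. We therefore study identities
\begin{equation}\label{eq:id}
F_1+\cdots+F_n=0,\qquad F_k=c_k\det(X-A_k),
\end{equation}
with $n\ge2$, nonzero real $c_k$ and arbitrary real symmetric $A_k$. Such an identity is \emph{minimal} if no nonempty proper subsum vanishes. Let $\F=\R(x_1,\ldots,x_L)$ and $G_k=(X-A_k)^{-1}$. We will use
\begin{equation}\label{eq:der}
\partial_TF_k=F_k\det G_k[T],\qquad \partial_tG_k=-G_k\mathbf e_t\mathbf e_t^{\top}G_k .
\end{equation}

We first bound the separation in a minimal identity on part of a free set, and then on all variables. The two parts of the theorem follow after that.

\subsection{Minimal identities on a free set}

\begin{proposition}\label{prop:local}
Let \eqref{eq:id} be minimal and let $s\ge3$. Suppose that $A_1$ has a free set $B$ with $|B|\ge1250n^2s$. Then there are $S\subseteq B$ with $|S|=s$ and sign matrices $D_k$, with $D_1$ the identity, such that the matrices $(D_kG_kD_k)[S]$ agree on a subspace of $\F^S$ of codimension at most $n-2$.
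\end{proposition}

The proof uses three lemmas. Let $\mathcal R=\{\gamma\in\R^n:\sum_k\gamma_kF_k=0\}$, and let $\F\mathcal R$ be its span in $\F^n$. By \eqref{eq:der},
\begin{equation}\label{eq:minors}
\sum_k\gamma_kF_k\det G_k[T]=0\qquad(\gamma\in\mathcal R,\ T\subseteq[L]).
\end{equation}

\begin{lemma}\label{lem:test}
There is $T_0\subseteq[L]$ with $|T_0|\le n$ such that every $\gamma\in\F^n$ satisfying the equation in \eqref{eq:minors} for all $T\subseteq T_0$ belongs to $\F\mathcal R$.
\end{lemma}
\begin{proof} See Appendix \ref{app:test}. \end{proof}

For a pair $e=\{i,j\}$ of distinct variables, write $G_k(e)=(G_k)_{ij}$ and $G(e)=(G_1(e),\ldots,G_n(e))$. For a set $Q$ disjoint from $e$, let $E(Q,e)$ be the field generated over $\R$ by all $F_k$ and all entries of the matrices $G_k[Q\cup e]$ other than those in position $e$. Let $\delta(Q,e)$ be the transcendence degree of $G(e)$ over $E(Q,e)$.

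Given disjoint sets $Q$ and $U$, call a pair $e\subseteq U$ \emph{good} if $G_1(e)$ is transcendental over $E(Q,e)$ and
\[
\delta(Q,e)=\delta((Q\cup U)\setminus e,\,e).
\]
A \emph{link} of two distinct variables $i,j$ is a variable $p$ such that $\{i,p\}$ and $\{p,j\}$ are good.

\begin{lemma}\label{lem:good}
There are sets $Q\supseteq T_0$ and $S\subseteq U\subseteq B\setminus Q$, with $|S|=s$, such that any two distinct elements of $S$ have at least $s$ links in $U\setminus S$.
\end{lemma}
\begin{proof} See Appendix \ref{app:good}. \end{proof}

\begin{lemma}\label{lem:grass}
Let $H_1,\ldots,H_n$ be symmetric $s\times s$ matrices over $\F$, where $n\ge2$. Let $a_1,\ldots,a_n\in\F$ have no vanishing nonempty proper subsum. If $\sum_ka_k\det(H_k+M)=0$ for every symmetric $M$, then the $H_k$ agree on a subspace of codimension at most $n-2$.
\end{lemma}
\begin{proof} See Appendix \ref{app:grass}. \end{proof}

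\begin{proof}[Proof of Proposition \ref{prop:local}]
Take $Q,U,S$ from Lemma \ref{lem:good}.

\emph{Step one: changing a single entry.} Let $e$ be good, and put $E_e=E((Q\cup U)\setminus e,e)$. Among the entries of $G(e)$ choose a transcendence basis over $E(Q,e)$ that contains $G_1(e)$. Since the two values of $\delta$ agree, it is also a transcendence basis over $E_e$. Partial differentiation with respect to $G_1(e)$ in this basis extends uniquely to a derivation $\Delta_e$ of $E_e(G(e))$ that vanishes on $E_e$. Its domain is generated by the $F_k$ and the entries of the $G_k[Q\cup U]$, so it does not depend on $e$.

Put $\beta_k(e)=\Delta_eG_k(e)$, so that $\beta_1(e)=1$. By the uniqueness of extensions of derivations to algebraic extensions, $\beta_k(e)\in E(Q,e)(G(e))$. This field lies in $E_{e'}$ for every other good pair $e'$. Hence $\Delta_{e'}\beta_k(e)=0$.

Let $M$ be a symmetric matrix of indeterminates, and let $\nabla_e$ denote differentiation in the indeterminate $M_{ij}=M_{ji}$. Apply $\Delta_{e_1},\ldots,\Delta_{e_j}$ to \eqref{eq:minors}. For distinct good pairs $e_1,\ldots,e_j$, all $T\subseteq Q\cup U$ and all $\gamma\in\mathcal R$, we obtain
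\begin{equation}\label{eq:edges}
\sum_k\gamma_kF_k\,\beta_k(e_1)\cdots\beta_k(e_j)\,\big(\nabla_{e_1}\cdots\nabla_{e_j}\det M[T]\big)\big|_{M=G_k}=0 .
\end{equation}

\emph{Step two: finding the signs.} Let $e_1,\ldots,e_j$ be good pairs forming a cycle with vertex set $C$, where $j\ge3$. Put $\pi_k=\beta_k(e_1)\cdots\beta_k(e_j)$. A permutation that uses all these pairs traverses the cycle in one of its two directions. So for $T\subseteq T_0$,
\[
\nabla_{e_1}\cdots\nabla_{e_j}\det M[T\cup C]=2(-1)^{j-1}\det M[T].
\]
By \eqref{eq:edges} and Lemma \ref{lem:test}, the space $\F\mathcal R$ is invariant under coordinatewise multiplication by $\pi$. It contains the all-ones vector, so by polynomial interpolation it contains the indicator vector of $\{k:\pi_k=\pi_1\}$. This real vector then lies in $\mathcal R$. Minimality gives $\pi_k=\pi_1=1$ for all $k$.

For distinct $i,j\in S$ with a link $p\in U\setminus S$, consider $\beta_k(\{i,p\})\beta_k(\{p,j\})$. Any two links form a cycle of length four with $i$ and $j$, so any two of these quantities have product $1$. There are at least three links. Hence they all equal one number $\sigma_k(i,j)\in\{\pm1\}$. Cycles of length six give $\sigma_k(i,j)\sigma_k(j,l)\sigma_k(l,i)=1$ for distinct $i,j,l\in S$. Thus $\sigma_k(i,j)=(D_k)_{ii}(D_k)_{jj}$ for a sign matrix $D_k$, and we may take $D_1$ to be the identity. Put $H_k=(D_kG_kD_k)[S]$.

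\emph{Step three: leaving the diagonal.} For distinct $i,j\in T$ and $p\notin T$, the expansion of a bordered determinant gives
\begin{equation}\label{eq:path}
\nabla_{\{i,p\}}\nabla_{\{p,j\}}\det M[T\cup\{p\}]=-\nabla_{\{i,j\}}\det M[T].
\end{equation}
Let $T\subseteq S$, and let $f_1,\ldots,f_r$ be pairs in $T$, possibly repeated, with $r\le s$. Choose distinct links $p_1,\ldots,p_r\in U\setminus S$ for them. Apply \eqref{eq:edges} to the resulting $2r$ distinct good pairs, with the set $T\cup\{p_1,\ldots,p_r\}$ and with $\gamma$ the all-ones vector. The factors $\sigma_k$ that appear are exactly those produced by conjugation with $D_k$. By \eqref{eq:path} we get
\[
\sum_kF_k\,\big(\nabla_{f_1}\cdots\nabla_{f_r}\det M[T]\big)\big|_{M=H_k}=0 .
\]
Differentiating a determinant in a diagonal entry deletes that index. So these equations cover all Taylor coefficients at zero of the polynomial $M\mapsto\sum_kF_k\det(H_k+M)$ on symmetric $s\times s$ matrices. This polynomial vanishes, and Lemma \ref{lem:grass} completes the proof.
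\end{proof}

\subsection{From a free set to all variables}

\begin{proposition}\label{prop:global}
In Proposition \ref{prop:local}, suppose also that $s\ge n-1$ and that $A_1$ is $(n-1)$-connected. Then the separation rank of $A_1,\ldots,A_n$ is at most $2n-4$.
\end{proposition}

\begin{proof}
Put $r=n-2$. Replace $A_k$ by $D_kA_kD_k$, which does not change $F_k$. The matrices $G_k[S]$ now agree on a subspace $N\subseteq\F^S$ of codimension at most $r$. We regard $\F^S$ as a subspace of $\F^L$.

For $v\in N$, differentiate $v^\top(G_k-G_1)v=0$ in $x_t$. The terms containing $\partial_tv\in\F^S$ vanish, so \eqref{eq:der} gives $(G_kv)_t^2=(G_1v)_t^2$. The linear forms $(G_kv)_t$ and $(G_1v)_t$ on $N$ therefore agree up to a sign, which we take to be $+1$ for $t\in S$. After conjugating $A_k$ by these signs,
\begin{equation}\label{eq:N}
(G_k-G_1)v=0\qquad(v\in N,\ k\in[n]).
\end{equation}

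Let $Z$ be the set of $t$ such that $(G_1v)_t=0$ for all $v\in N$. For $t\notin Z$ choose $v\in N$ with $(G_1v)_t=1$. Differentiating \eqref{eq:N}, and the equations $(G_1v)_i=0$ for $i\in Z$, gives
\begin{equation}\label{eq:spread}
(G_k-G_1)(\partial_tv-\mathbf e_t)=0,\qquad \big(G_1(\partial_tv-\mathbf e_t)\big)_i=0\quad(i\in Z).
\end{equation}
Let $N'\supseteq N$ be the subspace of $\F^L$ on which all $G_k$ agree. The first equation shows that $N'+\F^S+\F^Z=\F^L$. Hence $N'$ has codimension at most $r+|Z|$.

We claim that $|Z|\le r$. The matrix $G_1[Z,S]$ annihilates $N$, so it has rank at most $r$. By the second equation in \eqref{eq:spread}, its column space contains every column of $G_1[Z,Z^c]$. The block inversion formula now gives
\[
\rank A_1[Z,Z^c]=\rank G_1[Z,Z^c]\le r .
\]
Since $B$ is free, every minor of $G_1[B]$ is nonzero. As $s>r$, the bound on the rank of $G_1[Z,S]$ forces $|Z\cap B|\le r$. So $|Z^c|>r$, and connectivity proves the claim.

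Finally let $u\in N'$, and put $y=G_1u=G_ku$. Then $(X-A_1)y=(X-A_k)y$, so $A_1y=A_ky$. Thus the $A_k$ agree on $G_1N'$, which has codimension at most $2r$. The matrices are real, so the same bound holds over $\R$.
\end{proof}

\subsection{Proof of the sufficiency part of Theorem 1}\label{sec:count}

Let $\pbb_{\theta'}=\pbb_\theta$ with $K'\le K$. Subtract the two characteristic polynomials and partition the $K+K'$ terms into minimal identities. The coefficients in each part sum to zero. So each part has $a\ge1$ terms from $\theta$ and $a'\ge1$ terms from $\theta'$.

Suppose that some part has $a\ge2$ and $a'\le a$. Let $I$ index its true components. Substitute large real numbers for the $x_\ell$ with $\ell\notin V$, avoiding the proper algebraic set on which some nonempty proper subsum becomes zero. Taking Schur complements gives a minimal identity on $V$, whose matrices are as close as we wish to the restricted kernels. Conditions (a), (b) and (c) are finitely many lower bounds on ranks, so they persist under small perturbations. Apply Proposition \ref{prop:global} with $n=a+a'\le2K$, with $s=2K$, and with a true component in the first place. Note that $1250n^2s\le10^4K^3$. We get $4|I|-3\le2n-4\le4|I|-4$, a contradiction.

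Hence every part has $a'>a$ or $a=a'=1$. Since $K'\le K$, every part has $a=a'=1$. An identity $w\det(X-A)=w'\det(X-A')$ gives $w=w'$ and $\pbb_A=\pbb_{A'}$. So $\theta$ is identifiable.

\subsection{Proof of the converse part of Theorem 1}\label{sec:converse}

Let $b=10^4K^3$ and $L\ge b(b+1)/2$. Choose $A$ with eigenvalues in $(0,1)$ such that all minors with disjoint row and column sets are nonzero and the condition of Lemma \ref{lem:free}(i) holds for $B=[b]$. A generic choice works. Indeed the last condition is algebraic, and it holds when the columns of $A[B,B^c]$ include the indicator vectors of all pairs.

Fix a set $Q$ of $2K-2$ variables. For $0<t\le1$, obtain $A^{(t)}$ from $A$ by multiplying the rows and the columns in $Q$ by $\sqrt t$. This is a kernel satisfying (a) and (b). Moreover $\det A^{(t)}[T]=t^{|T\cap Q|}\det A[T]$ has degree at most $2K-2$ in $t$. With $t_i=(i+1)/(2K)$, its finite difference of order $2K-1$ vanishes, so
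\begin{equation}\label{eq:binom}
\sum_{i\text{ even}}\binom{2K-1}{i}2^{2-2K}\,\pbb_{A^{(t_i)}}=\sum_{i\text{ odd}}\binom{2K-1}{i}2^{2-2K}\,\pbb_{A^{(t_i)}},
\end{equation}
where $0\le i\le2K-1$. Each side has $K$ components, and all $2K$ laws are distinct.

All the $A^{(t)}$ agree on $\{y:y_i=(Ay)_i=0\text{ for }i\in Q\}$, so $\rho(I)\le4K-4$ for every $I$. For the lower bound let $t\ne t'$, and let $D$ be a sign matrix. Choose $J\subseteq Q^c$ of size $2K-2$ on which $D$ is constant. The matrix $A^{(t)}-DA^{(t')}D$ vanishes on $J\times J$. Its block on $Q\times J$ is $A[Q,J]$ with the rows multiplied by the nonzero numbers $\sqrt t\pm\sqrt{t'}$. So its submatrix on $Q\cup J$ is nonsingular. Hence $\rho(I)=4K-4$ whenever $|I|\ge2$, and the proof is complete. \qed

\section{Proof of Theorem 2}\label{sec:p2}

Integrability enters only through the next lemma.

\begin{lemma}\label{lem:integrable}
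Let $A$ be a real-analytic kernel on $\Omega$ that is not integrable, and let $b\ge2$. For all large $L$ and almost all $(u_1,\ldots,u_L)\in\Omega^L$, the set $[b]$ is free for the matrix $[A(u_i,u_j)]$.
\end{lemma}
\begin{proof} See Appendix \ref{app:integrable}. \end{proof}

Suppose that two models have the same law. Subtracting their correlation functions gives an identity $\sum_kc_k\det[A_k(u_i,u_j)]_{i,j\le m}=0$, valid almost everywhere for every $m\ge0$. Partition its terms into minimal groups with this property. As in Section \ref{sec:count}, it is enough to exclude a group with $n\le2a$ terms of which $a\ge2$ are true components. Let $I\ni1$ index these true components. Put $r=2a-1$, $s=2^ar$ and $b=1250n^2s$.

For large $L$ we can choose $u_1,\ldots,u_L$ so that the matrices $[A_k(u_i,u_j)]$ have three properties.
\begin{enumerate}[(i)]
\item They satisfy a minimal identity \eqref{eq:id}.
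\item The set $[b]$ is free for the first matrix.
\item For every $J\subseteq[L]$ with $|J|=2r$, the subspace on which the submatrices $A_k[J]$, $k\in I$, agree has codimension at least $r$.
\end{enumerate}
For (i), the identity itself holds for almost every tuple. Each proper subsum is nonzero on a set of tuples of positive measure, and we reserve a separate block of points for each subsum. So (i) holds on a set of positive measure. Property (ii) holds almost everywhere by Lemma \ref{lem:integrable}. For (iii), the assumption $\rho(I)\ge r$ gives $k_1,\ldots,k_r\in I$ such that
\[
\det\big[(A_{k_j}-A_1)(v_i,v'_j)\big]_{i,j\le r}
\]
is a nonzero analytic function on $\Omega^{2r}$. It is nonzero almost everywhere, which gives (iii).

Apply Proposition \ref{prop:local}. It says that the matrices $(D_kG_kD_k-G_1)[S]$, stacked together, have rank at most $n-2$. Let $x_t\to\infty$ for $t\notin S$. Then $G_k[S]$ tends to $((X-A_k)[S])^{-1}$, and the rank bound persists. As at the end of the proof of Proposition \ref{prop:global}, the matrices $(D_kA_kD_k)[S]$ agree on a subspace of codimension at most $n-2<r$. By the choice of $s$, there is $J\subseteq S$ of size $2r$ on which every $D_k$ with $k\in I$ is constant. On $J$ the signs cancel, which contradicts (iii).

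For the converse, take linearly independent real polynomials $f_1,\ldots,f_{2K-2}$ and put
\[
A^{(t)}(u,v)=\varepsilon\Big(e^{-|u-v|^2}+t\sum_jf_j(u)f_j(v)\Big),\qquad0<t\le1 .
\]
For small $\varepsilon>0$ these are kernels on the bounded set $\Omega$. They have distinct intensities, and they are not integrable by Remark \ref{rem:gauss}. Any two or more have separation rank $2K-2$. Their correlation functions have degree at most $2K-2$ in $t$, so \eqref{eq:binom} holds. \qed

\section{Proof of Theorem 3}\label{sec:p3}

The construction rests on the fact that the squares of the Jacobi theta functions span a space of dimension two. The same fact underlies the twofold degeneracy of the half-filled Laughlin state on a torus \cite{hr}.

Let $\wp$, $\zeta$ and $\sigma$ be the Weierstrass functions of the square lattice with $\wp'^2=4\wp^3-4\wp$. At the half-periods $\omega_1,\omega_2,\omega_3$, the function $\wp$ takes the values $e_1=1$, $e_2=0$ and $e_3=-1$. Put
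\[
h_a(t)=e^{-\zeta(\omega_a)t}\,\frac{\sigma(t+\omega_a)}{\sigma(t)\sigma(\omega_a)} .
\]
Classically $h_a^2=\wp-e_a$, and $h_a(t+2\omega_c)$ equals $h_a(t)$ for $c=a$ and $-h_a(t)$ otherwise. Since $\wp\ge1$ on $\R$, each $h_a$ is real on $\R$. Frobenius' determinant formula \cite{frobenius} states that, with $\tau=\sum_i(u_i-v_i)$,
\[
\det\left[\frac{\sigma(u_i-v_j+\lambda)}{\sigma(u_i-v_j)\sigma(\lambda)}\right]=\frac{\sigma(\tau+\lambda)}{\sigma(\lambda)}\,\Pi,\qquad
\Pi=\frac{\prod_{i<j}\sigma(u_i-u_j)\sigma(v_j-v_i)}{\prod_{i,j}\sigma(u_i-v_j)} .
\]
Taking $\lambda=\omega_a$ gives $\det[h_a(u_i-v_j)]^2=(\wp(\tau)-e_a)\sigma(\tau)^2\Pi^2$. This is affine in $e_a$. So for matrices of every order,
\begin{equation}\label{eq:frob}
\det[h_1(u_i-v_j)]^2+\det[h_3(u_i-v_j)]^2=2\det[h_2(u_i-v_j)]^2 .
\end{equation}
Fix short real intervals $\Omega,\Omega'$ such that $\Omega-\Omega'$ stays away from the lattice. Below, $u_i\in\Omega$ and $v_j\in\Omega'$.

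\emph{The finite case.} Each of the functions $h_1,h_2,h_3,h_1+h_3,h_1-h_3$ is elliptic for the doubled lattice. The first four have a pole at $0$. The last is nonconstant because $h_1^2-h_3^2=-2$, so it has a pole too. Generic translates of any one of these functions have disjoint poles and are therefore linearly independent. So for generic $u_1,\ldots,u_m,v_1,\ldots,v_m$, all minors of $C_a=[h_a(u_i-v_j)]$ and of $C_1\pm C_3$ are nonzero. For small $\varepsilon>0$, define the kernels
\[
A_a=\frac12\,\mathrm{Id}+\varepsilon\begin{pmatrix}0&C_a\\C_a^\top&0\end{pmatrix}.
\]
A principal minor of the block matrix is zero unless it uses equally many indices from the two halves. In that case it is $(-1)^{|J|}\det C_a[J,J']^2$. So \eqref{eq:frob} gives $\det(X-A_1)+\det(X-A_3)=2\det(X-A_2)$, which is the required identity with $w=1/2$.

If $Z$ has $z_1$ and $z_2$ elements in the two halves, then
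\[
\rank A_a[Z,Z^c]=\min(z_1,m-z_2)+\min(z_2,m-z_1)=\min(|Z|,|Z^c|).
\]
So the kernels are $m$-connected. A sign matrix $D$ is constant on $\lceil m/2\rceil$ indices of each half. On these indices $A_1-DA_3D$ has zero diagonal blocks, and its off-diagonal block is a square submatrix of $\varepsilon(C_1\pm C_3)$. Hence its rank is at least $m$.

\emph{The analytic case.} Let $\mathcal V_a\subset L^2(\Omega)$ be the span of $h_a(\cdot-v_1),\ldots,h_a(\cdot-v_m)$, and let $A_a$ be the kernel of the orthogonal projection onto $\mathcal V_a$. Its DPP has exactly $m$ points, with joint density proportional to $\det[h_a(u_i-v_j)]^2$. So \eqref{eq:frob} gives the mixture identity. After meromorphic continuation, translation by $2\omega_1$ acts as $+1$ on $\mathcal V_1$ and as $-1$ on $\mathcal V_3$. Hence $\mathcal V_1\cap\mathcal V_3=0$. The operator $A_1-A_3$ is then injective on $\mathcal V_1$, and its rank is at least $m$. \qed

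\appendix

\section{Proof of Lemma 1}\label{app:free}

(i) Put $y_t=1/x_t$ for $t\notin B$. The $(a,c)$ entry of the matrix in large parentheses in \eqref{eq:schur} is $A_{ac}+\sum_ty_tA_{at}A_{ct}+O(|y|^2)$. The entries with $a<c$ have independent differentials at $y=0$, and Remark \ref{rem:free} applies.

(ii) Let $B$ be a maximal set satisfying the condition in (i). Subsets of free sets are free, so $|B|<b$. For each $i\notin B$ there is a nontrivial relation
\[
A_{it}\sum_{a\in B}s_a(i)A_{at}=\sum_{a<c}s_{ac}(i)A_{at}A_{ct}\qquad(t\notin B\cup\{i\}).
\]
Let $R_{it}$ and $R'_{it}$ be the sums on the left and on the right, and set the rows in $B$ to zero. These matrices have the stated ranks. If all $s_a(i)$ vanish, then $\mathbf e_i$ lies in the span of the vectors in (i). This happens for at most $\binom{|B|}2$ indices $i$. For every other $i\notin B$, the assumption on minors shows that $R_{it}=0$ for fewer than $|B|$ indices $t\notin B$. Discarding also the rows and columns in $B$ and the diagonal gives the stated counts.

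\section{Proof of Lemma 2}\label{app:test}

Write $F=(F_1,\ldots,F_n)$, and let $W(T_0)$ be the $\F$-span of the vectors $\partial_TF$ with $T\subseteq T_0$. Start from the empty set, and add one variable at a time as long as some variable increases the dimension. This stops after at most $n$ steps. Since $F$ has degree at most one in each variable, the final space $W(T_0)$ is invariant under every $\partial_t$. So it contains all derivatives of $F$. By Taylor's formula it contains $F(y)$ for every $y\in\R^L$. These real vectors span $\mathcal R^\perp$. A vector $\gamma$ as in the lemma is orthogonal to $W(T_0)$, so it lies in $\F\mathcal R$.

\section{Proof of Lemma 3}\label{app:good}

Let $b=|B|$. Let $Q_j$ be the union of $T_0$ and a uniformly random $j$-subset of $B\setminus T_0$. Let $h(j)$ be the mean of $\delta(Q_j,e)$, where $e$ is a uniformly random pair in $B\setminus Q_j$. The integer $\delta(Q,e)$ lies in $[0,n]$ and does not increase when $Q$ grows. Hence there is $j=i(4s-2)$, with $0\le i<12n$, such that
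\[
h(j)-h(j+4s-2)\le\tfrac1{12}.
\]
Take $Q=Q_j$, a random $4s$-subset $U$ of $B\setminus Q$, and a random pair $e\subseteq U$. The two values of $\delta$ in the definition of a good pair then differ with probability at most $1/12$.

Now fix $Q$, and note that $|Q|+2\le48ns$. All the fields $E(Q,e)$ with $e\subseteq B\setminus Q$ lie in one field $E^*$. It is generated by the $F_k$, the diagonal entries of the $G_k[B]$, and the entries of the $G_k[Q,B\cup Q]$. Since $b\ge1250n^2s$, the number of generators is at most
\[
n(|Q|+2)(b+n)\le48n^2s(b+n)\le0.0385\,b^2 .
\]
The entries $G_1(e)$, $e\subseteq B$, are algebraically independent because $B$ is free. So at most $0.0385\,b^2$ of them are algebraic over $E^*$. The set $B\setminus Q$ has at least $(0.98b)^2/2\ge0.48\,b^2$ pairs. Thus $G_1(e)$ is algebraic over $E(Q,e)$ with probability less than $1/12$.

We can therefore fix $Q$ and $U$ so that at most $1/6$ of the pairs in $U$ are not good. An element of $U$ lies on average in fewer than $2s/3$ such pairs. So at least a third of the elements lie in at most $s$ of them. Let $S$ consist of $s$ such elements. Any two have at least $3s-2s=s$ links in $U\setminus S$.

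\section{Proof of Lemma 4}\label{app:grass}

We first pass to all minors. Replacing $M$ by its inverse shows that $\sum_ka_k\det(\mathrm{Id}+MH_k)=0$ for all symmetric $M$. Let $\Lambda^jM$ be the matrix of minors of order $j$, and put $\Phi_j=\sum_ka_k\Lambda^jH_k$. The part of degree $j$ of the last identity is $\operatorname{tr}(\Lambda^jM\cdot\Phi_j)=0$.

Let $V_j$ be the real span of the matrices $\Lambda^jM$ with $M$ real symmetric. It consists of symmetric matrices, so the trace form is positive definite on it. Hence the form is nondegenerate on $\F V_j$. All coefficients of the polynomial map $M\mapsto\Lambda^jM$ lie in $V_j$, so $\Phi_j\in\F V_j$. It follows that $\Phi_j=0$.

Let $\omega_k$ be the exterior product of the rows of $(\mathrm{Id}\mid H_k)$, multiplied by $a_k$, and let $W_k$ be the row space. We have shown that $\sum_k\omega_k=0$. No nonempty proper subsum vanishes, because $a_k$ is a coordinate of $\omega_k$. The codimension in the lemma equals $\dim\sum_kW_k-s$. So it remains to prove the following fact. It is essentially the bound of \cite{bp}, and we include a proof over any infinite field.

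\medskip\noindent\emph{Claim. If $n\ge2$ nonzero decomposable $s$-vectors $\omega_k$, with subspaces $W_k$, form a minimal vanishing sum, then $\dim\sum_kW_k\le s+n-2$.}

\medskip
The case $n=2$ is clear. Let $n\ge3$, and put $\tau_J=\sum_{k\in J}\omega_k$ for each nonempty proper subset $J$ of $[n-1]$.

Suppose first that $\tau_J=\lambda\omega_n$ for some $J$. By minimality $\lambda\ne0,-1$. With $J'=[n-1]\setminus J$ we get two shorter identities, $\tau_J-\lambda\omega_n=0$ and $\tau_{J'}+(1+\lambda)\omega_n=0$. Both are minimal, since a splitting of either would give a vanishing subsum without $\omega_n$. Their two spans both contain $W_n$. By induction the total dimension is at most $(s+|J|-1)+(s+|J'|-1)-s=s+n-3$.

Suppose now that no $\tau_J$ is a multiple of $\omega_n$. An $s$-vector annihilated by exterior multiplication with all of $W_n$ is such a multiple. So we can choose $v\in W_n$ with $\tau_J\wedge v\ne0$ for all $J$. Modulo $v$, the vector $\omega_n$ vanishes and the other $n-1$ vectors form a minimal vanishing sum. By induction their subspaces span at most $s+n-3$ dimensions modulo $v$. The original identity gives $W_n\subseteq W_1+\cdots+W_{n-1}$, and the claim follows.

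\section{Proof of Lemma 5}\label{app:integrable}

The kernel has infinite rank. So we can fix $B=(u_1,\ldots,u_b)$ such that the functions $A(u_a,\cdot)$ are linearly independent. It is enough to append a finite tuple $T$ of points, with repetitions allowed, that makes $B$ free. Indeed freeness is the nonvanishing of an analytic function of the points, and by Remark \ref{rem:free} it persists when further points are appended. We suppose that no $T$ works and show that $A$ is integrable.

\emph{Step one: a family of identities.} For $Y=\diag(y_t)_{t\in T}$ put
\[
A^{T,y}(u,v)=A(u,v)+A[u,T]\,Y(\mathrm{Id}-A[T]Y)^{-1}A[T,v].
\]
Let $\mathcal Y_T$ be the Zariski closure of the set of off-diagonal parts of $A^{T,y}[B]$, as $y$ varies. It is irreducible, it is a proper subvariety by Remark \ref{rem:free}, and it grows with $T$. Choose $T$ for which its dimension is largest. Then appending points to $T$ does not change $\mathcal Y_T$.

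Let $\Phi$ be a nonzero polynomial of least degree vanishing on $\mathcal Y_T$. Fix a small generic real $y$, and put $\tilde A=A^{T,y}$ and $g(t)=(\tilde A(u_a,t))_{a\le b}$. Then $d\Phi\ne0$ at $\tilde A[B]$, and the coordinates of $g$ are linearly independent. Hence
\[
R(t,t')=d\Phi\big(g(t)g(t')^\top+g(t')g(t)^\top\big)
\]
is not identically zero.

Schur complements are transitive, so $\Phi(\tilde A^{T',y'}[B])=0$ for every $T'=(t_1,\ldots,t_\ell)$. Expand the inverse as a geometric series and take the coefficient of $y'_1\cdots y'_\ell$. For $\ell\ge2$ this gives
\begin{equation}\label{eq:forest}
\sum_P\ \Psi_P\big(g(t_1),\ldots,g(t_\ell)\big)\prod_{\{i,j\}\in P}\tilde A(t_i,t_j)=0 .
\end{equation}
Here $P$ runs over the graphs on $[\ell]$ that are disjoint unions of paths, single vertices included, and each $\Psi_P$ is a polynomial. If $P$ is one path through all vertices, with ends $i$ and $j$, then $\Psi_P=R(t_i,t_j)$.

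Let $\mathcal X$ be the Zariski closure of $g(\Omega)$ in $\C^b$. It is irreducible because $g$ is analytic and $\Omega$ is connected. Let $\nu\ge1$ be its dimension. The case $\ell=2$ of \eqref{eq:forest} shows that $\tilde A$ is a symmetric rational function on $\mathcal X\times\mathcal X$. By density, \eqref{eq:forest} holds on $\mathcal X^\ell$. Replace $\mathcal X$ by a smooth affine open subset on which every prime polar divisor of $\tilde A$ dominates both factors. If no polar divisor remains, then $\tilde A$ is regular and so has finite rank, which is impossible.

\emph{Step two: walks along the poles.} We use points of $\mathcal X$ over an algebraically closed field of infinite transcendence degree over $\C$. A \emph{walk} is a sequence $\xi_1,\ldots,\xi_\ell$, with $\ell\ge2$, in which each $(\xi_i,\xi_{i+1})$ is a generic point of a polar divisor and $\xi_{i+1}$ has transcendence degree $\nu-1$ over $\C(\xi_1,\ldots,\xi_i)$. We claim that the ends of every walk satisfy $R(\xi_1,\xi_\ell)=0$.

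For $i<j$ the pair $(\xi_i,\xi_j)$ has transcendence degree at least $2\nu-1$. So if it lies on a polar divisor, it is a generic point of that divisor, and deleting the points between $\xi_i$ and $\xi_j$ leaves a walk. We may therefore assume that $\tilde A$ is regular at all nonconsecutive pairs. At consecutive pairs, $1/\tilde A$ is regular and zero. Divide \eqref{eq:forest} by $\prod_i\tilde A(t_i,t_{i+1})$ and evaluate at the walk. Every $P$ other than the path $1,2,\ldots,\ell$ misses a consecutive pair and contributes zero. The claim follows.

\emph{Step three: the function $z$.} The ends of a walk thus form a generic point of a component of $\{R=0\}$. Let $\mathcal P$ be the union of the finitely many components that arise in this way. Each dominates both factors. For generic $\xi$, the fiber $\mathcal P_\xi$ is a hypersurface of $\mathcal X$, and a generic point of each of its components is the end of a walk from $\xi$.

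Let $(\xi',\xi)$ be a generic point of a polar divisor. The walk just mentioned can be chosen independent of $\xi'$ over the algebraic closure of $\C(\xi)$. Putting $\xi'$ in front then gives another walk. So $\mathcal P_\xi\subseteq\mathcal P_{\xi'}$, and by symmetry the two fibers are equal.

The normalized Chow coordinates of the reduced variety $\mathcal P_\xi$ are rational functions of $\xi$. They are not all constant, since $\mathcal P$ dominates the second factor. Let $z$ be a nonconstant one, and shrink $\mathcal X$ to an affine open set on which $z$ is regular. Then $z(\xi)-z(\xi')$ vanishes on every polar divisor. So for large $p$, the function $(z(\xi)-z(\xi'))^p\tilde A(\xi,\xi')$ has no poles on the smooth affine variety $\mathcal X\times\mathcal X$. It is therefore a finite sum of products of a function of $\xi$ and a function of $\xi'$. Pulling back along $g$ shows that $\tilde A$ is integrable. Since $A-\tilde A$ has finite rank, $A$ is integrable too, a contradiction.

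\end{document}
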